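# Output-Layer Gradient Descent Finds Global Minima in Polynomial Time Exactly Above Bottleneck Width 2 log n / log log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawaguchi and Huang proved that gradient descent fits $n$ samples with a deep network of $O(n\log n)$ parameters. Their algorithm trains the output layer, and their logarithm is the width of a bottleneck in front of the last hidden layer. We ask what this logarithm is needed for, and prove that it is needed only for speed. For sigmoid, tanh and softplus networks with Gaussian initialization, a bottleneck of one neuron suffices for convergence, whereas convergence in polynomial time has a sharp threshold at width $2\log n/\log\log n$. Above the threshold, with at least three hidden layers, a last hidden layer of $(1+\epsilon)n$ neurons suffices for every separated dataset. Below it, no width of that layer suffices. Hence the number of parameters needed to train the output layer in polynomial time is asymptotically $n(m_y+2\log n/\log\log n)$, where $m_y$ is the output dimension.

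## I. Introduction

A neural network may be able to represent a dataset, and gradient descent may even converge on it, while the number of steps required is far too large. The distinction matters most for small networks, whose feature matrices are nearly square and can be nearly singular.

Kawaguchi and Huang [1] proved trainability for a deep architecture with a distinctive shape: a few narrow layers, a *bottleneck* of width about $\log n$, and a last hidden layer of width about $n$. Their proof keeps the hidden layers at their random initial values and shows that the feature matrix has full rank. Their iteration bound involves the distance from the initial weights to an interpolating solution, which the rank argument does not estimate. This leaves two linked questions. Does this architecture train in polynomial time? Is its bottleneck, which causes the factor $\log n$ in its size, wider than necessary?

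Later work gives quantitative guarantees at nearly linear size, either for random inputs [2], [3] or for nonsmooth activations [4], [5]. Table I lists these results. For smooth activations, the closest work is by Panigrahi, Shetty and Goyal [6], who study the gradient Gram matrix of tanh networks. They show that its least eigenvalue is superpolynomially small when the data span $O(\log^{3/4}n)$ dimensions. They obtain inverse-polynomial bounds for smoothed data in dimension $n^{\Omega(1)}$, and for separated data in deep networks of polynomial width. Ill-conditioning in fixed dimension is also known for smooth kernels [7] and random features [8]. These results do not locate the transition.

**Table I.** Sufficient sizes for fitting $n$ scalar labels, at fixed depth and separation. Dependence on the input dimension is omitted.

| Reference | Size | Inputs | Quantitative guarantee |
|---|---|---|---|
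| [1] | $O(n\log n)$ parameters | separated | No (full rank only) |
| [2] | $\tilde O(n)$ parameters | random | Yes |
| [3] | $\omega(n\log^8 n)$ parameters | random | Yes |
| [4] | $\tilde O(n)$ ReLU neurons | separated | Yes |
| [5] | $O(n\log^{3/2}n)$ sign neurons | separated | Yes |
| [6] | $\mathrm{poly}(n)$ tanh neurons | separated | Yes |
| this paper | $(2+\epsilon)\,n\log n/\log\log n$ parameters | separated | Yes, with a matching lower bound |

In this paper, we answer both questions. With at least three hidden layers, the architecture of [1] does train in polynomial time. Its bottleneck can be narrowed to $(2+\epsilon)\log n/\log\log n$, but not to $(2-\epsilon)\log n/\log\log n$. The main step is an inverse-polynomial bound on the least singular value of a random feature matrix with only $(1+\epsilon)n$ columns, for worst-case separated inputs. The matrix Chernoff method used in [5] gives stronger eigenvalue bounds, but it requires at least order $n\log n$ columns.

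## II. Preliminaries

We use the model of [1]. A network with $H\ge2$ hidden layers maps $x=x^{(0)}\in\mathbb R^{m_x}$ to
$$
f(x,\theta)=W^{(H+1)}x^{(H)}+b^{(H+1)}\in\mathbb R^{m_y},\qquad
x^{(l)}=\frac{\sigma(W^{(l)}x^{(l-1)}+b^{(l)})}{\sqrt{m_l}}\in\mathbb R^{m_l}.
$$
The vector $\theta\in\mathbb R^d$ lists all weights and biases. At the initial point $\theta^0$ these are independent, with laws $\mathcal N(0,c_w)$ and $\mathcal N(0,c_b)$ respectively, where $c_w,c_b>0$ are fixed. The objective and the algorithm are
$$
J(\theta)=\frac1n\sum_{i=1}^n\|f(x_i,\theta)-y_i\|^2,\qquad \theta^{t+1}=\theta^t-\eta\odot\nabla J(\theta^t).
$$
We call $\eta\in[0,\infty)^d$ an *output-layer learning rate* if it vanishes outside $\bar W=[W^{(H+1)},b^{(H+1)}]$.

**Assumption 1** *(Activation).* The function $\sigma$ is the sigmoid $S(x)=1/(1+e^{-x})$, or $\tanh$, or the softplus $\alpha^{-1}\log(1+e^{\alpha x})$ with fixed $\alpha>0$.

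These are the three examples named in [1]. Each is 1-Lipschitz and not a polynomial. Each is holomorphic near a strip $|\operatorname{Im}\zeta|\le h$, and satisfies
$$
|\sigma(\zeta)|\le C(1+|\zeta|)\ \text{ on the strip},\qquad \sigma'(x)\ge ce^{-C|x|}\ \text{ on }\mathbb R. \tag{1}
$$

**Assumption 2** *(Separated data).* For a fixed $\gamma>0$, we have $\|x_i\|=1$, $\|x_i-x_j\|\ge\gamma$ for $i\ne j$, and $y_i\in[-1,1]^{m_y}$.

We write
$$
L=\log n,\qquad k=m_{H-1},\qquad z_i=x_i^{(H-1)}\in\mathbb R^k.
$$
The feature matrix $M\in\mathbb R^{n\times(m_H+1)}$ has rows $(x_i^{(H)},1)$, computed at $\theta^0$. Given the $z_i$, its first $m_H$ columns are independent copies of $v/\sqrt{m_H}$, where
$$
v=\big(\sigma(\langle w,z_i\rangle+b)\big)_{i=1}^n,\qquad w\sim\mathcal N(0,c_wI_k),\quad b\sim\mathcal N(0,c_b).
$$
The linear growth of $\sigma$ and induction on $l$ give, for all widths,
$$
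\mathbb E\|x_i^{(l)}\|^2\le C. \tag{2}
$$

The positive constants $c,C$ may change between occurrences and depend only on $\sigma,c_w,c_b,H,\gamma,\epsilon$. We take $n$ large. All $o(1)$ terms are uniform over the datasets and widths under consideration. All projectors are orthogonal.

## III. Main Trainability Results

We first add a time limit to the probable trainability of [1], and then determine the resulting threshold.

### A. Problem formalization

As in [1], the architecture and learning rate must be chosen before the data.

**Definition 1.** For $A>0$ and $\delta\in(0,1)$, let $\mathcal P^A_{n,H,\delta}(d)=\mathsf{true}$ if there are an architecture with $H$ hidden layers and at most $d$ parameters, and an output-layer learning rate with $\|\eta\|_\infty\le n^A$, such that the following holds. For every dataset satisfying Assumption 2, with probability at least $1-\delta$, some $t\le n^A$ has $J(\theta^t)\le1/n$. Otherwise let $\mathcal P^A_{n,H,\delta}(d)=\mathsf{false}$.

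### B. Analysis

The first theorem gives polynomial-time training above the threshold.

**Theorem 1.** *Let $H\ge3$ and $\epsilon\in(0,1)$. There is a constant $C$ such that, if*
$$
m_1,\dots,m_{H-2}\ge C\log n,\qquad m_{H-1}\ge(2+\epsilon)\frac{\log n}{\log\log n},\qquad m_H\ge(1+\epsilon)n,
$$
*then the following hold with probability $1-o(1)$ for any inputs satisfying Assumption 2. First, $MM^\top\succeq n^{-C}I$. Second, for all labels in $[-1,1]^{m_y}$, gradient descent on the output layer with step size $1/\log n$ satisfies*
$$
J(\theta^t)\le(1-n^{-C})^t\,m_y\log n\qquad\text{for all }t\ge0.
$$

**Remark 1.** The first conclusion shows that any polynomially bounded target outputs are attained at polynomial distance from the initial output weights. This is the distance that governs the iteration bound in the proof of [1] for general smooth convex losses.

**Remark 2.** The condition $H\ge3$ is used only in Lemma 1(ii). The theorem therefore also holds for $H=2$ when every $q$ of the inputs have a Gram matrix bounded below by a constant, where $q=q(\epsilon)$ is defined in Section IV-A.

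Below the threshold, training does essentially no better than the zero predictor. By *random labels* we mean $y_i=(\pm1,0,\dots,0)$ with independent uniform signs. The zero predictor has loss 1 on these labels.

**Theorem 2.** *Let $H\ge2$, $\epsilon\in(0,1)$ and $m_{H-1}\le(2-\epsilon)\log n/\log\log n$, with all other widths arbitrary. Put $T=\exp((\log n)^{1+\epsilon/20})$. Fix any unit inputs and any output-layer learning rate with $\|\eta\|_\infty\le T$. With probability $1-o(1)$ over $\theta^0$ and random labels:*

1. *every output matrix $\bar W$ within Frobenius distance $T$ of its initial value has loss at least $1-o(1)$;*
2. *$J(\theta^t)\ge1-o(1)$ for all $t\le T$.*

Together the theorems determine the parameter count, including its leading constant.

**Corollary 1.** *Fix $H\ge3$ and $\epsilon,\delta\in(0,1)$. Suppose that $m_x\le n/\log n$, that $m_y\le n$, and that some dataset satisfies Assumption 2. Let*
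$$
d^*=n\left(m_y+\frac{2\log n}{\log\log n}\right).
$$
*For some constant $A$ and all large $n$, $\mathcal P^A_{n,H,\delta}(d)=\mathsf{true}$ whenever $d\ge(1+\epsilon)d^*$. For every constant $A$ and all large $n$, $\mathcal P^A_{n,H,\delta}(d)=\mathsf{false}$ whenever $d\le(1-\epsilon)d^*$.*

The constant 2 has an informal explanation. Polynomially large coefficients can combine translates of $\sigma$ into oscillations of frequency about $L$. Such oscillations decorrelate two points, to inverse-polynomial accuracy, at distance about $L^{-1/2}$. A bounded ball in $\mathbb R^k$ holds about $L^{k/2}$ cells of this size, and $L^{k/2}=n$ when $k=2L/\log L$.

## IV. Proofs of Trainability

### A. Proof of Theorem 1

We first show that the points $z_i$ satisfy few approximate linear relations. We deduce that a random neuron has a good chance of detecting any given subspace of $\mathbb R^n$. We then remove all small singular values with a bounded number of batches of neurons. The argument draws on the small-ball method [9], on fourth-moment bounds obtained by counting additive relations [10], and on the exchangeability of leverage scores [11].

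Set
$$
\beta=\epsilon/3,\qquad s=\lceil4/\beta\rceil,\qquad q=4s+2,\qquad N=n^{1-\beta/2}.
$$
The first lemma shows that the early layers put the data in general position. Its part (i) is classical; see [12].

**Lemma 1.** *(i) For finitely many distinct vectors $u_i$, the functions $(w,b)\mapsto\sigma(\langle w,u_i\rangle+b)$ are linearly independent.*

*(ii) With probability $1-o(1)$, all vectors $x_i^{(H-2)}$ have norm at most $C$, and the Gram matrix of any $q$ of them is at least $cI$.*

*Proof.* (i) Suppose that $\sum_ia_i\sigma(\langle w,u_i\rangle+b)$ vanishes identically. Choose $w$ for which the numbers $\langle w,u_i\rangle$ are distinct. Replace $w$ by $\lambda w$ and differentiate $j$ times at $\lambda=0$. This gives $\sigma^{(j)}(b)\sum_ia_i\langle w,u_i\rangle^j=0$ for all $b$. No derivative of $\sigma$ vanishes identically, so the Vandermonde determinant gives $a=0$.

(ii) Consider a layer of width $m\ge CL$ whose inputs $u_i$ have bounded norms and constant separation. For any $q$ inputs, the expected Gram matrix of their outputs is positive definite by (i). By rotation invariance we may regard these inputs as points of $\mathbb R^q$, where they range over a compact set of configurations. By continuity, the least eigenvalue is at least some constant $c>0$.

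Each entry of the actual Gram matrix is an average of $m$ independent variables of bounded sub-exponential norm. By Bernstein's inequality, all $n^2$ entries are within $c/(2q)$ of their means, except with probability $2n^2e^{-c'm}=o(1)$. The outputs then have the asserted properties. In particular, they are again bounded and separated, so induction over the $H-2\ge1$ layers completes the proof. ∎

We condition on the event in Lemma 1(ii). Say that an index $j$ is *close to* an index set $I$ if $j\notin I$ and
$$
\operatorname{dist}\big(z_j,\operatorname{span}\{z_i:i\in I\}\big)\le(c_wL)^{-1/2}.
$$
Let $\Gamma$ be the graph on $[n]$ that joins two indices when each is close to the other. For $i\ne j$, let $\Gamma_{ij}$ be the graph on $[n]\setminus\{i,j\}$ that joins $i'$ and $j'$ when $j'$ is close to $\{i,j,i'\}$ and $i'$ is close to $\{i,j,j'\}$.

**Lemma 2.** *With probability $1-o(1)$, the following hold.*

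- *(a) Every $\|z_i\|$ is at most $R=C\sqrt{\log L}$, and all but $ne^{-2\sqrt L}$ of them are at most $C$.*
- *(b) $\|z_i-z_j\|\ge L^{-2}$ for all $i\ne j$.*
- *(c) Fewer than $s$ indices are close to any set of size at most 3.*
- *(d) Every connected component of $\Gamma$ has at most $s$ vertices.*
- *(e) Every $\Gamma_{ij}$ has at most $N$ edges.*

*Proof.* Write $z_i=\sigma(G_i)/\sqrt k$. The vector $G_i$ has independent centered Gaussian coordinates of bounded variance. Let $\mathcal E_i$ be the event $\|G_i\|^2\le Ck\log L$. For large $C$, chi-square tail bounds give
$$
\mathbb P(\mathcal E_i^c)\le e^{-k\log L}\le n^{-2},\qquad \mathbb P(\|G_i\|^2>Ck)\le e^{-k}.
$$
A union bound and Markov's inequality prove (a). It remains to bound the probability that another property fails on $\mathcal E=\bigcap_i\mathcal E_i$.

Fix $j$, and condition on fewer than $q$ of the other vectors $G_i$. By Lemma 1(ii), $G_j$ is then Gaussian with covariance at least $cI_k$. On $\mathcal E_j$ we have $\|G_j\|_1\le Ck\sqrt{\log L}$. By (1) and a change of variables, the conditional density of $z_j$ on this event is at most $k^{k/2}e^{Ck\sqrt{\log L}}$. A ball of radius $\rho$ has volume at most $(C\rho/\sqrt k)^k$. Hence, conditionally,
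$$
\mathbb P(\mathcal E_j,\ z_j\text{ lies in a given ball of radius }\rho)\le\big(\rho\,e^{C\sqrt{\log L}}\big)^k. \tag{3}
$$
For $\rho=L^{-2}$ this is at most $n^{-3}$, which proves (b).

Now let $|I|\le3$, and suppose the conditioning includes $G_i$ for all $i\in I$. Put $\rho=(c_wL)^{-1/2}$. The points of norm at most $R$ within distance $\rho$ of $\operatorname{span}\{z_i:i\in I\}$ are covered by $(1+2R/\rho)^3\le L^2$ balls of radius $2\rho$. So (3) gives the conditional bound
$$
\mathbb P(\mathcal E_j,\ j\text{ is close to }I)\le L^2\cdot L^{-(1/2-o(1))k}\le n^{-1-\beta}. \tag{4}
$$
We apply (4) repeatedly, exposing one new index at a time.

For (c), a union bound over $I$ and $s$ further indices gives failure probability at most $Cn^{3+s}n^{-(1+\beta)s}\le C/n$.

If (d) fails, there is a sequence of $s+1$ distinct indices in which each index after the first is close to an earlier one. This has probability at most $s!\,n^{s+1}n^{-(1+\beta)s}=o(1)$.

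For (e), let $Y_{ij}$ count the sequences of $2s$ vertex-disjoint edges in $\Gamma_{ij}$. Such a sequence involves $q$ indices, including $i$ and $j$. Applying (4) to one endpoint of each edge gives
$$
\mathbb E[Y_{ij}\mathbf 1_{\mathcal E}]\le n^{2s(1-\beta)}.
$$
When (c) holds, all degrees in $\Gamma_{ij}$ are less than $s$. If there are also more than $N$ edges, greedy selection gives $Y_{ij}\ge(N-4s^2)^{2s}\ge(N/2)^{2s}$. By Markov's inequality this has probability at most $Cn^{-\beta s}\le Cn^{-4}$. A union bound over $i,j$ finishes the proof. ∎

From now on we fix points $z_i$ satisfying Lemma 2. Before treating $\sigma$, we study the auxiliary activation
$$
\psi(x)=\exp(4\mathrm iLx-Lx^2/2)=\mathbb E_{\nu\sim\mathcal N(4L,L)}\,e^{\mathrm i\nu x}.
$$
Write $g_i=\langle w,z_i\rangle$ and $\xi(w,b)=(\psi(g_i+b))_{i=1}^n\in\mathbb C^n$. In the next lemma only $w$ is random.

**Lemma 3.** *There is a constant $B\ge2$ such that every projector $P$ on $\mathbb R^n$ of rank $r\ge1$ satisfies*
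$$
\mathbb P\Big(\max_{|b|\le B}\|P\xi(w,b)\|\ge1/n\Big)\ge L^{-C}\min(1,r/N).
$$
*If $r\ge ne^{-\sqrt L}$, this probability is at least $1-\epsilon/32$.*

*Proof.* **Step 1: decorrelation.** Suppose $j\notin I$ is not close to $I$. Given $(g_i)_{i\in I}$, the variable $g_j$ is Gaussian with some variance $\lambda\ge1/L$. For every $b$, the conditional mean of $\xi_j$ therefore has modulus at most
$$
\mathbb E_\nu e^{-\lambda\nu^2/2}\le\exp\Big(-\frac{8\lambda L^2}{1+\lambda L}\Big)\le n^{-4}. \tag{5}
$$
Consider a product of coordinates of $\xi$ and their conjugates in which some index occurs once and is not close to the set of remaining indices. Since $|\psi|\le1$ on $\mathbb R$, its expectation has modulus at most $n^{-4}$.

**Step 2: the fourth moment.** Write $\|P\xi\|^2=\Delta+Z$, where
$$
\Delta=\sum_iP_{ii}|\xi_i|^2\in[0,r],\qquad Z=\sum_{i\ne j}P_{ij}\bar\xi_i\xi_j.
$$
Consider the Hermitian matrix with entries $\mathbb E[\bar\xi_i\xi_j\xi_{i'}\bar\xi_{j'}]$, indexed by ordered pairs $i\ne j$ and $i'\ne j'$. By Step 1 and Lemma 2(c),(e), the entries of row $(i,j)$ that exceed $n^{-4}$ in modulus number at most:

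- 2 with both of $i',j'$ in $\{i,j\}$;
- $4s$ with exactly one of them in $\{i,j\}$;
- $2N$ with neither of them in $\{i,j\}$.

All absolute row sums, and hence the operator norm, are thus at most $3N$. Since $\|P\|_F^2=r$, we obtain
$$
\mathbb EZ^2\le3rN\qquad\text{for every }b. \tag{6}
$$

**Step 3: the second moment.** We claim that
$$
K:=\int_{-2}^2\mathbb E[\xi\xi^*]\,db\succeq L^{-C}I. \tag{7}
$$
By Step 1, the entries between different components of $\Gamma$ form a matrix of norm at most $4n^{-3}$. So it suffices to treat the block of one component $I$, which has at most $s$ indices.

The projection of $w$ onto $\operatorname{span}\{z_i:i\in I\}$ has norm at most $1/R$ with probability at least $cR^{-s}$. By Lemma 2(b), the probability that $|g_i-g_j|<L^{-3}$ for some distinct $i,j\in I$ is at most $C/L$. Hence, with probability at least $1/L$, the numbers $g_i$, $i\in I$, lie in $[-1,1]$ and are $L^{-3}$-separated.

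Fix such a $w$ and a unit vector $a\in\mathbb C^I$. Plancherel's theorem gives
$$
\int_{\mathbb R}\Big|\sum_{i\in I}a_i\psi(g_i+b)\Big|^2db=\frac1L\int_{\mathbb R}e^{-(\nu-4L)^2/L}\Big|\sum_{i\in I}a_ie^{\mathrm i\nu g_i}\Big|^2d\nu. \tag{8}
$$
The values of the last sum at $\nu,\nu+1,\dots,\nu+|I|-1$ are the image of a unit vector under the Vandermonde matrix with nodes $e^{\mathrm ig_i}$. That matrix has norm at most $s$ and determinant at least $L^{-C}$ in modulus, so its least singular value is at least $L^{-C}$. Integrating over $\nu\in[4L,4L+1]$ shows that (8) is at least $L^{-C}$. The region $|b|>2$ contributes at most $C/n$ to the left side. This proves (7).

**Step 4: arbitrary rank.** Let $X=\int_{-2}^2\|P\xi\|^2db$. By (6) and (7), we have $\mathbb EX\ge rL^{-C}$ and $\mathbb EX^2\le C(r^2+rN)$. The Paley–Zygmund inequality gives
$$
\mathbb P(X\ge\mathbb EX/2)\ge L^{-C}\min(1,r/N),
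$$
which implies the first assertion.

**Step 5: large rank.** Let $r\ge ne^{-\sqrt L}$, and give index $i$ the weight $P_{ii}\in[0,1]$. By Lemma 2(a), the indices with $\|z_i\|\le C$ have total weight at least $r/2$. Each of them has $\mathbb P(|g_i|>B-1)\le C/(B-1)^2$.

For a large constant $B$, Markov's inequality now shows that, with probability at least $1-\epsilon/64$, the indices with $|g_i|\le B-1$ have total weight at least $r/4$. In that case
$$
\int_{-B}^B\Delta\,db\ge\frac r4\int_{-1}^1e^{-Lx^2}dx\ge\frac r{4\sqrt L}.
$$
By (6) and Chebyshev's inequality, $|\int_{-B}^BZ\,db|\le r/(8\sqrt L)$ except with probability $CLN/r=o(1)$. The second assertion follows. ∎

The next lemma transfers this estimate to the actual activation. We express $\psi$ through translates of $\sigma$, and then use analyticity to pass from one good bias to most biases.

**Lemma 4.** *There is a constant $C_*$ with the following property. For a subspace $V\subseteq\mathbb R^n$ of dimension $r$ with projector $P$, put $p(V)=\mathbb P(\|Pv\|\ge n^{-C_*})$. Then*
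$$
p(V)\ge L^{-C}\min(1,r/N),\qquad\text{and}\qquad p(V)\ge1-\epsilon/8\ \text{ if }r\ge ne^{-\sqrt L}.
$$

*Proof.* We first find a function $\phi$ and a constant $C_0$ such that, for real $x$,
$$
\psi(x)=\int_{\mathbb R}\sigma(x+u)\phi(u)\,du,\qquad|\phi(u)|\le n^{C_0}e^{-Lu^2/4}. \tag{9}
$$
For $\alpha>0$ put $\omega=\pi/\alpha$. The function $S(\alpha\zeta)$ has period $2\mathrm i\omega$. Its only pole in $0\le\operatorname{Im}\zeta\le2\omega$ is at $\mathrm i\omega$, with residue $1/\alpha$. Integrating $S(\alpha\zeta)\psi(x-\zeta+\mathrm i\omega)$ around this strip gives
$$
\psi(x)=\int_{\mathbb R}S(\alpha(x+u))\phi_\alpha(u)\,du,\qquad
\phi_\alpha(u)=\frac{\alpha}{2\pi\mathrm i}\big[\psi(-u+\mathrm i\omega)-\psi(-u-\mathrm i\omega)\big].
$$
Both $\phi_\alpha$ and $\phi_\alpha'$ obey the bound in (9), and a contour shift gives $\int\phi_\alpha=0$. For the sigmoid, take $\phi=\phi_1$. For $\tanh x=2S(2x)-1$, take $\phi=\phi_2/2$. For the softplus, whose derivative is $S(\alpha x)$, integrate by parts and take $\phi=-\phi_\alpha'$.

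Let $r\ge1$. Fix $w$ in the event of Lemma 3 with $\max_i|g_i|\le n$. The last condition fails with probability at most $e^{-n}$. It suffices to prove that $\|Pv\|\ge n^{-C_*}$ with probability at least $1-\epsilon/32$ over $b$.

Taking a real or imaginary part, we find a real unit vector $a\in V$ and $|b_0|\le B$ with $|\sum_ia_i\psi(g_i+b_0)|\ge1/(2n)$. Let
$$
F(\zeta)=\sum_ia_i\sigma(g_i+\zeta).
$$
Then $\|Pv\|\ge|F(b)|$, and (1) gives $|F(\zeta)|\le C\sqrt n\,(n+|\zeta|)$ on the strip. By (9),
$$
\Big|\int_{\mathbb R} F(b_0+u)\phi(u)\,du\Big|\ge\frac1{2n}.
$$
For a large constant $B_1$, the region $|u|>B_1$ contributes at most $1/(4n)$. Choose a fixed interval $I=[-B_2,B_2]$ with $B_2\ge B+B_1$ and $\mathbb P(b\notin I)\le\epsilon/64$. Then
$$
\max_I|F|\ge n^{-C_0-2}. \tag{10}
$$

On the rectangle $\Omega=\{|\operatorname{Re}\zeta|<B_2+1,\ |\operatorname{Im}\zeta|<h\}$, the function $U=\log(n^2/|F|)$ is nonnegative and superharmonic. Let $E=\{b\in I:|F(b)|<n^{-C_*}\}$, so that $U\ge C_*L$ on $E$. Fix a closed disc $\mathcal D$ in the open upper half of $\Omega$.

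Seen from $\mathcal D$, the harmonic measure of that upper half has density bounded below on $I$. The two-constants theorem [13] therefore gives $U\ge c|E|C_*L$ on $\mathcal D$. Seen from $I$, the harmonic measure of $\partial\mathcal D$ in $\Omega\setminus\mathcal D$ is bounded below. A second application gives $U\ge c|E|C_*L$ on $I$, with $c$ independent of $C_*$.

Comparison with (10) yields $|E|\le(C_0+4)/(cC_*)$. Since $b$ has bounded density, a large $C_*$ makes $\mathbb P(b\in E)\le\epsilon/64$. ∎

Put $\tau=n^{-2C_*-1}$. The last lemma measures what a batch of neurons leaves undetected.

**Lemma 5.** *Let $V$ have dimension $r$ and projector $P$, and let $v_1,\dots,v_m$ be independent copies of $v$. Regard $\Sigma=\sum_{j\le m}Pv_jv_j^\top P$ as an operator on $V$. Let $V'\subseteq V$ be the span of its eigenvectors with eigenvalue at most $\tau$. Then*
$$
\mathbb E\,p(V')\le(1+2/n)\,r/m.
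$$

*Proof.* Draw a further copy $v_{m+1}$. Put $u=Pv_{m+1}$ and $\lambda=u^\top(\Sigma+\tau I)^{-1}u$. By the Sherman–Morrison formula,
$$
\frac\lambda{1+\lambda}=u^\top(\Sigma+uu^\top+\tau I)^{-1}u.
$$
The right side is one of $m+1$ exchangeable quantities whose sum is at most $r$. Its mean is therefore at most $r/(m+1)$. If the projection of $v_{m+1}$ onto $V'$ has norm at least $n^{-C_*}$, then $\lambda\ge n^{-2C_*}/(2\tau)=n/2$. Markov's inequality completes the proof. ∎

We now prove Theorem 1. Start with $V_0=\mathbb R^n$. Given $V_j$, take a fresh batch of copies of $v$, collected as the columns of a matrix $Q_j$, and set $V_{j+1}=V_j'$. Write $r_j=\dim V_j$.

**The first batch.** Let $Q_0$ have $\lceil(1+\epsilon/2)n\rceil$ columns. Lemmas 4 and 5 give
$$
\mathbb P(r_1\ge ne^{-\sqrt L})\le\frac{1+2/n}{(1+\epsilon/2)(1-\epsilon/8)}\le1-\epsilon/8.
$$
By eigenvalue interlacing, replacing one column changes $r_1$ by at most 1. McDiarmid's inequality thus gives $|r_1-\mathbb Er_1|\le n^{2/3}$ with probability $1-o(1)$. These two facts force $\mathbb Er_1\le ne^{-\sqrt L}+n^{2/3}$. Hence $r_1\le2ne^{-\sqrt L}$ with probability $1-o(1)$.

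**The later batches.** Let each later batch have $\lceil ne^{-\sqrt L/2}\rceil$ columns. The same lemmas give
$$
\mathbb E\big[\min(1,r_{j+1}/N)\mid V_j\big]\le L^Ce^{\sqrt L/2}\,r_j/n. \tag{11}
$$
For $j=1$, this shows that $r_2\le N$ with probability $1-o(1)$. Once $r_j\le N$, (11) implies
$$
\mathbb E[r_{j+1}\mid V_j]\le n^{-\beta/3}r_j.
$$
Therefore $V_\ell=\{0\}$ with probability $1-o(1)$, where $\ell=2+\lceil3/\beta\rceil$ is a constant. The total number $m_*$ of columns used is at most $(1+\epsilon)n$.

**Combining the batches.** Let $Q=[Q_0,\dots,Q_{\ell-1}]$. Since $\mathbb E\|Q\|_F^2\le Cn^2\log L$, we have $\|Q\|\le n^2$ with probability $1-o(1)$. Decompose any unit vector as $a=\sum_{j<\ell}a^{(j)}$, with $a^{(j)}\in V_j\cap V_{j+1}^\perp$. Its projection onto $V_j$ is $a-\sum_{i<j}a^{(i)}$. By the spectral definition of $V_{j+1}$,
$$
\sqrt\tau\,\|a^{(j)}\|\le\Big\|Q_j^\top\Big(a-\sum_{i<j}a^{(i)}\Big)\Big\|\le\|Q^\top a\|+n^2\sum_{i<j}\|a^{(i)}\|.
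$$
Induction over the $\ell$ batches gives $1\le n^C\|Q^\top a\|$. Thus $QQ^\top\succeq n^{-C}I$ with probability $1-o(1)$.

The $m_H$ neurons contain $\lfloor m_H/m_*\rfloor\ge m_H/(4n)$ disjoint groups of size $m_*$. By Markov's inequality, with probability $1-o(1)$ at least half of the groups satisfy this bound. Summing over those groups and dividing by $m_H$ gives $MM^\top\succeq n^{-C}I$.

**Convergence.** By (2), with probability $1-o(1)$ we have $\|M\|_F^2\le nL/2$, and $J(\theta^0)\le m_yL$ for all labels. A gradient step multiplies the $n\times m_y$ residual matrix by $I-\frac2{nL}MM^\top$. The eigenvalues of this matrix lie in $[0,1-n^{-C}]$, and the theorem follows. ∎

### B. Proof of Theorem 2

We use polynomial approximation and a dimension count, as in [6]–[8]. The degree and the truncation level are chosen to match Theorem 1.

Bernstein's approximation theorem [14, Theorem 8.2] states the following. Suppose a function is holomorphic and bounded by $K$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\lambda>1$. Then some polynomial of degree at most $D$ approximates it on $[-1,1]$ within $2K\lambda^{-D}/(\lambda-1)$.

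Take
$$
D=\lfloor L^{3/2+\epsilon/8}\rfloor,\qquad\rho=L^{1/2+\epsilon/24}\log L,\qquad\lambda=1+h/\rho.
$$
By (1), for each $b$ there is a polynomial $\pi_b$ of degree at most $D$ with
$$
\max_{|x|\le\rho}|\sigma(x+b)-\pi_b(x)|\le C\rho(\rho+|b|)\exp\big(-cL^{1+\epsilon/12}/\log L\big). \tag{12}
$$
Put $k_1=\lfloor(2-\epsilon)L/\log L\rfloor\ge k$. The polynomials of degree at most $D$ on $\mathbb R^k$ form a space of dimension at most
$$
\binom{D+k_1}{k_1}\le\big(e(1+D/k_1)\big)^{k_1}=n^{(2-\epsilon)(1/2+\epsilon/8)+o(1)}\le n^{1-\epsilon/4}. \tag{13}
$$

By (2), the set $I=\{i:\|z_i\|\le\log L\}$ has size $n-o(n)$ with probability $1-o(1)$. Condition on such points $z_i$. Let $V$ consist of the vectors $a$ supported on $I$ that satisfy $\sum_ia_i\pi(z_i)=0$ for every polynomial $\pi$ of degree at most $D$. By (13), $\dim V=n-o(n)$. Its projector $P$ annihilates the constant column of $M$.

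If $\|w\|\le L^{1/2+\epsilon/24}$, then $\|Pv\|$ is at most $\sqrt n$ times the right side of (12). Since $k\le L$, the opposite event has probability at most $\exp(-cL^{1+\epsilon/12})$. Also $\mathbb E\|Pv\|^4\le Cn^2\log^4L$. The Cauchy–Schwarz inequality therefore gives
$$
\mathbb E\|PM\|_F^2=\mathbb E\|Pv\|^2\le T^{-5}.
$$
Hence $\|PM\|\le T^{-2}$ with probability $1-o(1)$.

Let $y\in\{\pm1\}^n$ list the random signs. For a fixed vector $u$ and a fixed projector $P'$ of rank $r$, the variable $\|P'(y-u)\|^2$ has mean $r+\|P'u\|^2$ and variance at most $2r+4\|P'u\|^2$. As $r\to\infty$, Chebyshev's inequality gives, uniformly in $u$,
$$
\|P'(y-u)\|^2\ge(1-o(1))\,r\quad\text{with probability }1-o(1). \tag{14}
$$

Let $u$ list the first output coordinate at initialization. Moving $\bar W$ by at most $T$ changes the projection of that output onto $V$ by at most $1/T$. So (14) with $P'=P$ proves assertion 1.

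For assertion 2, the residual of the first output after $t$ steps is $(I-\Lambda)^t(u-y)$, where
$$
\Lambda=\tfrac2nM\operatorname{diag}(\eta')M^\top\succeq0
$$
and $\eta'$ lists the learning rates of the first row of $\bar W$. The quadratic form of $\Lambda$ is at most $T^{-3}$ on unit vectors of $V$. By the min–max principle, $\Lambda$ has $n-o(n)$ eigenvalues in $[0,T^{-3}]$. Their spectral projector is independent of $y$, so (14) applies to it. Within $T$ steps, these components of the residual keep a fraction at least $(1-T^{-3})^T=1-o(1)$ of their size. ∎

### C. Proof of Corollary 1

Take the smallest widths allowed by Theorem 1. The first $H-1$ layers have $O(m_xL+L^2)=o(d^*)$ parameters. The last two have
$$
m_H(m_{H-1}+1)+(m_H+1)m_y\le\big((1+\epsilon)^2+o(1)\big)d^*
$$
parameters. The loss falls below $1/n$ within $n^{C+1}$ steps.

Conversely, suppose an architecture and a learning rate satisfy Definition 1. Then they succeed with probability at least $1-\delta$ on random labels. Since $T>n^A$ for large $n$, Theorem 2 forces $m_{H-1}>(2-\epsilon)L/\log L$.

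If $m_H\le(1-\epsilon)n$, apply (14) to the orthogonal complement of the column space of $M$. With probability $1-o(1)$, every output matrix then has loss at least $\epsilon/2$, a contradiction. Hence
$$
d\ge m_H(m_{H-1}+m_y)\ge(1-\epsilon)^2d^*.
$$
Replacing $\epsilon$ by $\epsilon/4$ proves both claims. ∎

## V. Scope of the Threshold

This section examines the roles of the time limit, the frozen layers and the activation. The proofs are in the Appendix.

Without a time limit, the logarithmic factor of [1] disappears.

**Proposition 1.** *Let $m_1=\dots=m_{H-1}=1$ and $m_H=n-1$, so that $d=n(m_y+2)+m_x+2H-5$. For any distinct unit inputs, with probability $1-o(1)$, gradient descent on the output layer with step size $1/\log n$ gives $J(\theta^t)\to0$ for all labels.*

Below the threshold, training a small front part of the network does not by itself remove the obstruction.

**Proposition 2.** *Let $\sigma$ be the sigmoid or $\tanh$, and fix $A>0$ and $\epsilon\in(0,1)$. Suppose that $m_{H-1}\le(2-\epsilon)\log n/\log\log n$ and that the first $H-1$ layers have $o(n/\log n)$ parameters. For any unit inputs, with probability $1-o(1)$ over random labels, $J(\theta)\ge1-o(1)$ for every $\theta$ such that $\|\theta\|\le n^A$ and all rows of $W^{(H)}$ have norm at most $(\log n)^{1/2+\epsilon/24}$.*

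When $m_H$ is polynomial in $n$, those rows all have norm $O(\sqrt{\log n})$ at initialization with high probability. Any algorithm that fits such labels with polynomially bounded weights must therefore enlarge some row by a power of $\log n$, whichever layers it trains.

Finally, Theorem 1 cannot hold for every activation allowed in [1]. The Gaussian distribution function $\Phi$ satisfies the assumptions made there, and it needs a bottleneck of order at least $\log n$.

**Proposition 3.** *If $\sigma=\Phi$ and $m_{H-1}=o(\log n)$, then the conclusions of Theorem 2 hold for some $T=n^{\omega(1)}$.*

## VI. Conclusions

For output-layer training of sigmoid, tanh and softplus networks, about $n(m_y+2)$ parameters suffice for convergence. With at least three hidden layers, about $n(m_y+2\log n/\log\log n)$ are necessary and sufficient for convergence in polynomial time. The logarithmic factor of Kawaguchi and Huang is thus required for the efficiency of their algorithm, up to a factor of order $\log\log n$.

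The results are asymptotic and assume fixed separation. The exponent in the running time depends on $\epsilon$, and we have not optimized it. The parameter lower bound concerns output-layer training, so it does not exclude smaller networks whose hidden layers are trained. We have not proved Theorem 1 for arbitrary separated inputs when $H=2$.

## Appendix

### A. Proof of Proposition 1

Since $\sigma$ is strictly increasing, each one-neuron layer almost surely keeps the inputs distinct. By Lemma 1(i), for every $a\ne0$ the function $(w,b)\mapsto\langle a,v\rangle$ is real analytic and not identically zero, so its zero set is null. Thus $v$ almost surely avoids any given proper subspace.

Starting from the constant column, each of the $n-1$ neurons therefore raises the rank by one, and $M$ has rank $n$. By (2), $\|M\|_F^2\le nL/2$ with probability $1-o(1)$. The eigenvalues of $I-\frac2{nL}MM^\top$ then lie in $[0,1)$. ∎

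### B. Proof of Proposition 2

When each layer has parameter norm at most $n^A$, the outputs are $n^{C}$-Lipschitz in the parameters of the first $H-1$ layers, with $C$ depending on $A$. We may therefore round those parameters to a net of size $e^{o(n)}$, changing each output by at most $1/n$.

Fix a net point. All $\|z_i\|$ are at most 1. By (12), every permitted choice of the last two layers gives a first output that is within $1/n$, at each $z_i$, of a single polynomial of degree at most $D$. By (13), the value vectors of such polynomials form a subspace $V$ of dimension at most $n^{1-\epsilon/4}$, determined by the net point.

A $1/2$-net of the unit sphere of $V$ and Hoeffding's inequality give
$$
\mathbb P(\|P_Vy\|\ge\kappa\sqrt n)\le5^{\dim V}e^{-\kappa^2n/8}.
$$
Let $\kappa\to0$ slowly and take a union bound over the net. With probability $1-o(1)$, the vector $y$ has squared distance at least $(1-\kappa^2)n$ from every such $V$. This proves the claim. ∎

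### C. Proof of Proposition 3

Put $\kappa=k/L=o(1)$, $D=\lceil L/\sqrt\kappa\rceil$ and $\rho=\sqrt D/2$. Then $\binom{D+k}k=n^{o(1)}$, every $\|z_i\|$ is at most 1, and $\mathbb P(\|w\|>\rho)\le e^{-cD}$.

The function $\Phi$ is entire and satisfies $|\Phi(\zeta)|\le2e^{(\operatorname{Im}\zeta)^2}$. Bernstein's theorem with $\lambda=e$ approximates $\Phi(\cdot+b)$ on $[-\rho,\rho]$ by a polynomial of degree at most $D$, with error at most $Ce^{-D/2}$ uniformly in $b$.

The proof of Theorem 2 now gives $\mathbb E\|PM\|_F^2\le Cne^{-cD}$. Since $D/L\to\infty$, the rest of that proof applies with $T=e^{c'D}=n^{\omega(1)}$ for a small constant $c'>0$. ∎
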